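# Sharp bounds for the faster of the primal and dual row action methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Mályusz and Varga solve the Young programming problem by interleaving a primal and a dual row action method. We determine how much can be gained by stopping as soon as either method is accurate. For fixed matrices the answer is governed by one integer $\iota$, the least overlap of a cocircuit and a circuit that do not occur among the rows.

For the Itakura–Saito divergence, let $\Lambda$ be the product of primal and dual bounds on the starting points and their level sets. The worst-case number of sweeps needed for a fixed small accuracy is $\Theta(\Lambda^2)$ if $\iota=0$, $\Theta(\Lambda^{4/3})$ if $\iota=2$, and $O(\Lambda\log\Lambda)$ otherwise. For every continuously differentiable Young curve with negative derivative, and starting points close to the solution, the corresponding orders are $\kappa$, $\sqrt\kappa$ and $1$, where $\kappa$ is the ratio of the extreme slopes at the solution. The lower bounds hold for exact row action steps in any order. All constants depend on the matrices.

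## 1 Introduction

This paper gives matching upper and lower bounds for a primal-dual pair of projection methods. Young programming, developed by Kas et al. [8], is a symmetric form of separable Bregman divergence minimization under linear constraints. The row action method of Bregman [3], Censor [4] and Csiszár [6] can be applied on either side of it. The primal method uses the rows of the constraint matrix $A$, and the dual method uses the rows of a matrix $B$ spanning the null space of $A$.

Mályusz and Varga [11] proposed to run the two methods together. In many of their experiments one method finished quickly while the other did not finish in reasonable time. Their stopping rule waits for both. We ask how slow the two methods can be *on the same instance*.

Each method by itself has been studied extensively. Linear convergence results were proved by Luo and Tseng [10], and for greedy and random Bregman projections by Kostic and Salzo [9]. Beck and Tetruashvili [2] bound cyclic descent in terms of the condition number or the radius of the initial level set, and Peyré [14] gives sublinear bounds for iterated Bregman projections. Worst-case examples for quadratic problems are given by Sun and Ye [16] and by Yu and Diakonikolas [18]. The closest comparison of the two sides that we know is that of Csiba and Richtárik [5], who compare complexity bounds of primal and dual randomized coordinate descent for regularized risk minimization. We know of no earlier sharp bound for the faster of the two methods.

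Dependence on the condition number can be removed by using all circuits, as in Karzanov and McCormick [7], or by adapting the basis to the weights, as in Monteiro et al. [13]. Here the rows are fixed in advance. We borrow the conformal decomposition of Rockafellar [15], the ordering of coordinates by weight familiar from Vavasis and Ye [17], and a boundedness theorem of Aharoni et al. [1].

Our main result, Theorem 5.3, concerns the Itakura–Saito divergence. Suppose for example that $A$ is an $m\times n$ matrix in general position, $2\le m\le n-2$, and the rows of $B$ form any basis of its null space. Each method alone then needs order $\Lambda^2$ sweeps in the worst case, and so does the algorithm of [11]. Nevertheless, on every instance one of the two reaches a fixed accuracy in $O(\Lambda^{4/3})$ sweeps, and no ordering of the steps lowers the exponent $4/3$. Theorem 4.2 is the local counterpart for general smooth curves. The lower bounds do not apply to accelerated or Newton-type methods.

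## 2 Inaccuracy functions and duality

Throughout, $\varphi:(0,\infty)\to(0,\infty)$ is a continuously differentiable bijection with $\varphi'<0$, and $\psi=\varphi^{-1}$. Both act on vectors coordinatewise.

**Definition 2.1 (Inaccuracy function).** For positive $x,z\in\mathbb R^n$ let
$$S(x,z)=\sum_{j=1}^n\int_{\varphi(x_j)}^{z_j}\bigl(x_j-\psi(t)\bigr)\,dt .$$

Every term is nonnegative and vanishes exactly when $x_j=\psi(z_j)$.

Let $L\subset\mathbb R^n$ be a subspace of dimension $m$, with $0<m<n$. Let $A$ and $B$ be matrices with nonzero rows spanning $L$ and $L^\perp$, respectively. Redundant rows are allowed. An *instance* is a pair of positive vectors $\hat x,\hat z$. Its feasible sets are
$$\mathcal P^+=\{x>0: x-\hat x\in L^\perp\},\qquad \mathcal D^+=\{z>0: z-\hat z\in L\}.$$

**Theorem 2.1 (Duality theorem [8]; see also [11, Section 3]).** *There is a unique pair $x^*\in\mathcal P^+$, $z^*\in\mathcal D^+$ with $x^*=\psi(z^*)$. Moreover, $S(x,z)=S(x^*,z)+S(x,z^*)$ for all $x\in\mathcal P^+$, $z\in\mathcal D^+$.*

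We call $\Delta(z)=S(x^*,z)$ and $\Delta'(x)=S(x,z^*)$ the *gaps*.

---

**Algorithm 1** The two row action methods

$z:=\hat z$, $x:=\hat x$
**repeat** (one *sweep*)
  **for** each row $a$ of $A$: $z:=z+ta$, where $a\cdot\psi(z+ta)=a\cdot\hat x$ (*primal step*)
  **for** each row $b$ of $B$: $x:=x+tb$, where $b\cdot\varphi(x+tb)=b\cdot\hat z$ (*dual step*)
**until** one of the two gaps is small

---

The steps are well defined, by Theorem 2.1 applied to a single row. The two sequences do not influence each other. The algorithm of [11] generates the same sequences, but stops when $\Delta(z)+\Delta'(x)$ is small. Remark 5.1 gives a computable one-sided test for the Itakura–Saito case.

The gradient of the convex function $\Delta$ is $g=x^*-\psi(z)$. A primal step from $z$ to $z^+$ with row $a$ gives $a\cdot g^+=0$, and therefore
$$\Delta(z)-\Delta(z^+)=S(\psi(z^+),z).\tag{1}$$
The iterates thus stay in the level sets
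$$Z_0=\{z\in\mathcal D^+:\Delta(z)\le\Delta(\hat z)\},\qquad X_0=\{x\in\mathcal P^+:\Delta'(x)\le\Delta'(\hat x)\}.$$

Every primal statement has a dual version, obtained by exchanging $(z,\psi,L,A)$ with $(x,\varphi,L^\perp,B)$. Unless stated otherwise, constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $A$ and $B$. The norm $\|\cdot\|$ is the maximum norm.

## 3 Elementary vectors

A nonzero vector of a subspace is *elementary* if its support is minimal. We normalize elementary vectors to norm $1$, so there are finitely many. Their supports are the cocircuits (for $L$) and the circuits (for $L^\perp$) of the columns of $A$. By [15], every $v\in L$ is a positive combination of at most $n$ elementary vectors $w$ that *conform* to it, meaning that $w_jv_j>0$ whenever $w_j\ne0$.

**Definition 3.1 (Overlap number).** An elementary vector of $L$ or $L^\perp$ is *missing* if it is not parallel to a row of $A$ or $B$, respectively. Let
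$$\iota=\min\bigl\{|\operatorname{supp}w\cap\operatorname{supp}u| : w\in L\text{ and }u\in L^\perp\text{ are missing}\bigr\},$$
with $\min\emptyset=\infty$.

Orthogonality excludes $\iota=1$.

Write $L_T$ and $L^\perp_T$ for the spaces of vectors in $L$ and $L^\perp$ that vanish on $T$, and $\operatorname{rk}T$ for the rank of the columns of $A$ indexed by $T$. Then $\dim L_T=m-\operatorname{rk}T$. The vectors of $L^\perp$ supported in $T$ form a space of dimension $|T|-\operatorname{rk}T$.

**Lemma 3.1.** *Let $w\in L$ and $u\in L^\perp$ be elementary, and suppose that the intersection $I$ of their supports has size $0$ or $2$. Then $\{1,\dots,n\}$ can be partitioned into $U,I,V$ so that $L_U=\mathbb Rw$ and $L^\perp_V=\mathbb Ru$.*

*Proof.* The zero set $H$ of $w$ has rank $m-1$, and $C=\operatorname{supp}u$ is a minimal dependent set.

If $|I|=2$, extend $C\setminus I$ to a maximal independent subset $U$ of $H$. Then $U\cup I$ has $m+1$ elements and rank $m$.

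If $I=\emptyset$, choose $j\in C$, extend $C\setminus\{j\}$ to a maximal independent subset of $H$, and add $j$ to obtain $U$. Then $U$ has $m$ elements and rank $m-1$.

In both cases let $V$ be the complement of $U\cup I$. The two spaces are one-dimensional and contain $w$ and $u$. □

We attach to an instance the *scales* $s_j=|\psi'(z_j^*)|^{1/2}$. For nonzero $w\in L$ put
$$\eta(w)=\max_{w_j\ne0}s_j,\qquad \sigma(w)=\min\bigl\{t: w\text{ is a combination of rows }a\text{ of }A\text{ with }\eta(a)\le t\bigr\}.$$
Clearly $\eta(w)\le\sigma(w)\le\max_js_j$. For $u\in L^\perp$, define $\eta(u)$ and $\sigma(u)$ in the same way from $B$ and the dual scales $|\varphi'(x_j^*)|^{1/2}=1/s_j$.

**Lemma 3.2.** *Let $w\in L$ and $u\in L^\perp$ be elementary, with $\sigma(w)>\eta(w)$ and $\sigma(u)>\eta(u)$. Then both are missing, and $\iota\le2$.*

*Proof.* A vector parallel to a row has $\sigma=\eta$, so both are missing. If their supports are disjoint, then $\iota=0$. Otherwise let $i$ belong to both supports.

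Call a pair of disjoint sets $(U,V)$ *deficient* if neither $L_U$ nor $L_V^\perp$ is spanned by the rows that it contains. The sets $\{j:s_j>\eta(w)\}$ and $\{j:1/s_j>\eta(u)\}$ are disjoint, since $s_j>s_i$ on the first and $s_j<s_i$ on the second. The vectors $w$ and $u$ show that they form a deficient pair.

Choose a deficient pair for which the complement $M$ of $U\cup V$ is smallest. The restriction of $L_U$ to $M$ has dimension $d=\operatorname{rk}(U\cup M)-\operatorname{rk}U$, and that of $L_V^\perp$ has dimension $|M|-d$.

Suppose $|M|\ge3$. By symmetry we may assume $d\ge2$. Then two coordinates $j,k\in M$ are linearly independent on $L_U$, so
$$L_U=L_{U\cup\{j\}}+L_{U\cup\{k\}}.$$
One summand is not spanned by rows, contradicting the minimality of $M$.

Hence $|M|\le2$. Both $L_U$ and $L_V^\perp$ are spanned by elementary vectors, so each contains a missing one. The supports of these two vectors meet only in $M$. □

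**Lemma 3.3.** *Let $z\in\mathcal D^+$, $v=z-z^*\ne0$ and $g=x^*-\psi(z)$.*

*(i) $\|g\|\lesssim\max_a|a\cdot g|$, where $a$ ranges over the rows of $A$.*

*(ii) There are an elementary $w$ conforming to $v$ and a number $\ell>0$ such that $\ell|w_j|\le|v_j|$ for all $j$, and $F=\sum_j|w_j||g_j|$ satisfies*
$$\Delta(z)\le n\ell F,\qquad F\lesssim\max\{|a\cdot g|:\eta(a)\le\sigma(w)\}.$$

*Proof.* The vectors $g$ and $v$ have the same signs. Thus $w\cdot g=\sum_j|w_j||g_j|$ for every $w$ in a conformal decomposition of $v$. Each such $w$ is a combination of rows with $\eta(a)\le\sigma(w)$. The coefficients can be taken bounded, because there are only finitely many elementary vectors and sets of rows. This proves the bound on $F$. It also proves (i), since the supports of these vectors cover that of $g$.

Finally, $\Delta(z)\le g\cdot v$ by convexity. Choose the term $\ell w$ of the decomposition that contributes most to $g\cdot v$. □

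## 4 Local complexity

Call $\hat z$ *close* if $s_j^2/4\le|\psi'(z_j)|\le4s_j^2$ for all $z\in Z_0$ and all $j$. Define closeness of $\hat x$ dually. All feasible points sufficiently near the solution are close. If $\hat z$ is close, then
$$S(\psi(z'),z)\asymp\sum_js_j^2(z_j-z_j')^2\qquad(z,z'\in Z_0).\tag{2}$$
The *condition number* of an instance is $(\max_js_j/\min_js_j)^2$.

**Lemma 4.1.** *There is a constant $\epsilon_0\in(0,1/2]$ with the following property. Let $w$ be missing, $L_U=\mathbb Rw$, and $s_j\ge\alpha$ on $U$. Suppose that $\hat z=z^*+\tau w/\eta(w)$ is close, where $\tau>0$. Then every sequence of primal steps that reaches $\Delta(z)\le\epsilon_0\Delta(\hat z)$ has length $\gtrsim(\alpha/\eta(w))^2$.*

*Proof.* By (2), $\Delta(\hat z)\asymp\tau^2$. Every row has a nonzero entry in $U$. By (1) and (2), a step $z\mapsto z+ta$ therefore lowers the gap by $\gtrsim\alpha^2t^2$. The Cauchy–Schwarz inequality gives $\|z-\hat z\|\lesssim\tau\sqrt k/\alpha$ after $k$ steps.

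Choose $j\in\operatorname{supp}w$ with $s_j=\eta(w)$. Initially $|z_j-z_j^*|\asymp\tau/\eta(w)$, while at the end $|z_j-z_j^*|\lesssim\sqrt{\epsilon_0}\,\tau/\eta(w)$. For small $\epsilon_0$ this coordinate must move by $\gtrsim\tau/\eta(w)$, and the bound follows. □

**Theorem 4.2.** *Fix $\varphi$, and let $\kappa\ge1$ and $0<\epsilon\le\epsilon_0$. Consider the instances with close starting points and condition number at most $\kappa$. Let $N$ be the worst-case number of sweeps until one of the gaps is at most $\epsilon$ times its initial value. Then*
$$\kappa^\theta\lesssim N\lesssim\kappa^\theta\ln\frac1\epsilon,\qquad \theta=\begin{cases}1&\text{if }\iota=0,\\ 1/2&\text{if }\iota=2,\\ 0&\text{if }\iota\ge3.\end{cases}$$
*The lower bound also holds for the number of steps when the rows are used in any order.*

*Proof.* Suppose that a sweep from $z\ne z^*$ lowers $\Delta$ by $\delta$. By (1) and (2), each of its steps changes $g_j$ by $O(s_j\sqrt\delta)$. Since $a\cdot g$ vanishes after the step with row $a$, at the start of the sweep $|a\cdot g|\lesssim\eta(a)\sqrt\delta$.

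Lemma 3.3 gives $F\lesssim\sigma(w)\sqrt\delta$, and closeness gives $F\gtrsim\eta(w)^2\ell$. Hence
$$\Delta(z)\lesssim F^2/\eta(w)^2\lesssim K(w)\,\delta,\qquad\text{where } K=(\sigma/\eta)^2 .$$

Let $w$ and $u$ now maximize $K$ over the elementary vectors of $L$ and $L^\perp$. We obtain $N\lesssim\min\{K(w),K(u)\}\ln(1/\epsilon)$. Both values lie in $[1,\kappa]$. If both exceed $1$, Lemma 3.2 shows that $w,u$ are missing and $\iota\le2$. If moreover $\iota=2$, their supports meet, so $\eta(w)\eta(u)\ge1$ and
$$K(w)K(u)\le\sigma(w)^2\sigma(u)^2\le\kappa.$$
This proves the upper bounds.

The lower bound is trivial for $\iota\ge3$. Otherwise apply Lemma 3.1 to a missing pair $w,u$ attaining $\iota$. Since $\psi$ is a decreasing bijection of $(0,\infty)$, the continuous function $|\psi'|$ takes every positive value. We can therefore choose $z^*$ with scales $\kappa^{1/2},\kappa^{1/4},1$ on $U,I,V$, respectively. Put
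$$x^*=\psi(z^*),\qquad \hat z=z^*+\tau w/\eta(w),\qquad \hat x=x^*+\tau u/\eta(u),$$
with $\tau$ so small that both points are close. Lemma 4.1 and its dual version give $\gtrsim\kappa$ steps on both sides if $I=\emptyset$, and $\gtrsim\sqrt\kappa$ steps on both sides if $|I|=2$. □

## 5 Global complexity for the Itakura–Saito divergence

In this section $\varphi(t)=\psi(t)=1/t$. Then $s_j=x_j^*=1/z_j^*$, and
$$S(x,z)=\sum_jh(x_jz_j),\qquad h(t)=t-1-\ln t.$$
If $\Delta(z)\le\epsilon\le1$, then $z$ and $\psi(z)$ approximate $z^*$ and $x^*$ with relative error $O(\sqrt\epsilon)$ in every coordinate. So one small gap suffices to approximate both solutions.

**Definition 5.1 (Width).** Let $R_x$ be the largest norm of a point of $X_0\cup\{\psi(\hat z)\}$, and $R_z$ the largest norm of a point of $Z_0\cup\{\varphi(\hat x)\}$. The *width* of the instance is $\Lambda=R_xR_z$.

We have $1/R_z\le s_j\le R_x$, so the condition number is at most $\Lambda^2$. Also $x_j^*\hat z_j\in[1/\Lambda,\Lambda]$, so $\Delta(\hat z)\le n\Lambda$. The curve $\varphi(t)=\mu/t$, which defines the central path of linear programming, reduces to this case on dividing $z$ by $\mu$.

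For an elementary $w\in L$ put
$$\lambda(w)=\max\bigl(\{s_j:w_j<0\}\cup\{1/R_z\}\bigr),\qquad G(w)=\frac{\sigma(w)^2}{\eta(w)\lambda(w)}.$$
Then $1/R_z\le\lambda(w)\le\eta(w)\le\sigma(w)\le R_x$. Up to a constant, $1/\lambda(w)$ bounds the displacement from $z^*$ in direction $w$ within $Z_0$. For $u\in L^\perp$, use the scales $1/s_j$ and exchange $R_x$ and $R_z$.

**Lemma 5.1.** *For $0<\epsilon\le1/2$, the primal method reaches $\Delta(z)\le\epsilon$ within*
$$O\Bigl(\bigl(\max_wG(w)+\Lambda\ln(2\Lambda)\bigr)\ln\frac1\epsilon\Bigr)$$
*sweeps, where $w$ ranges over the elementary vectors of $L$.*

*Proof.* Consider a sweep from $z$ that lowers the gap from $\Delta>0$ to $\Delta-\delta$. Let $\delta_0$ be a small constant. If $\delta>\delta_0$, then $\delta\gtrsim\Delta/\Lambda$.

Suppose $\delta\le\delta_0$. By (1), every step of the sweep multiplies each coordinate by $1+O(\sqrt\delta)$. Since $a\cdot g$ vanishes during the sweep, at its start
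$$|a\cdot g|\lesssim\sqrt\delta\,\max_{a_j\ne0}\psi(z_j)\le\sqrt\delta\,\bigl(\eta(a)+\|g\|\bigr).$$
For small $\delta_0$, Lemma 3.3(i) now gives $\|g\|\lesssim R_x\sqrt\delta$. Take $w,\ell,F$ from Lemma 3.3(ii), and omit the argument $w$ from $\sigma,\eta,\lambda$. Then
$$F\lesssim\sigma\sqrt\delta+R_x\delta.\tag{3}$$

We next bound $F$ from below. We have $\ell\le\|v\|\le R_z$. If $w_j<0$, positivity of $z$ gives $\ell|w_j|<z_j^*=1/s_j$. Thus $\ell\lesssim1/\lambda$. Furthermore,
$$|g_j|=\frac{|v_j|}{z_jz_j^*}\ge\frac{s_j|v_j|}{1/s_j+|v_j|}\ge\frac12\min\{s_j,s_j^2|v_j|\},$$
so $F\gtrsim\min\{\eta,\eta^2\ell\}$. Together with $\Delta\le n\ell F$, these estimates yield
$$F\gtrsim\lambda\Delta,\qquad F^2\gtrsim\eta^2\min\{1,\Delta\}.$$

If the second term of (3) is the larger, then $\Delta\lesssim R_zF\lesssim\Lambda\delta$. Otherwise $\delta\gtrsim F^2/\sigma^2$. Every sweep therefore satisfies $\delta\gtrsim\rho(\Delta)$ for one of the finitely many nondecreasing functions
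$$\rho_0(t)=\frac t\Lambda,\qquad \rho_w(t)=\frac{\max\{\eta^2\min(1,t),\ \lambda^2t^2\}}{\sigma^2}.$$

For that function, $\int_{\Delta-\delta}^{\Delta}dt/\rho(t)\gtrsim1$. The intervals of different sweeps do not overlap. Hence the number of sweeps ending above $\epsilon$ is at most a constant times
$$\int_\epsilon^{n\Lambda}\frac{dt}{\rho_0(t)}+\sum_w\int_\epsilon^\infty\frac{dt}{\rho_w(t)}\le\Lambda\ln\frac{n\Lambda}\epsilon+\sum_w\Bigl(\frac{\sigma^2}{\eta^2}\ln\frac1\epsilon+\frac{2\sigma^2}{\eta\lambda}\Bigr).$$
Here the integrals in the sum were split at $1$ and $\eta/\lambda$. Since $\lambda\le\eta$, the claim follows. □

For the lower bound we need a theorem of Aharoni, Duchet and Wajnryb [1], later extended by Meshulam [12]. It states that every sequence in a Euclidean space obtained by successive orthogonal projections onto members of a finite family of hyperplanes is bounded. We use the following uniform version.

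**Lemma 5.2.** *For every finite set $\mathcal C$ of nonzero vectors there is a number $\Gamma$ with the following property. If $p^0=0$ and, for $l=1,\dots,k$,*
$$p^l-p^{l-1}\in\mathbb Rc^l,\qquad |c^l\cdot p^l|\le\beta,\qquad c^l\in\mathcal C,$$
*then $\|p^k\|\le\Gamma\beta$.*

*Proof.* By scaling, take $\beta=1$. For fixed $c^1,\dots,c^k$, the point $p^k$ is a linear function of the values $c^l\cdot p^l$. Its norm is largest when all these values are $\pm1$. So it suffices to bound $\pi(0)$ over all finite products $\pi$ of projections onto the hyperplanes $c\cdot p=\pm1$, $c\in\mathcal C$.

Such products are nonexpansive, so $\|\pi(p)\|_2\ge\|\pi(0)\|_2-\|p\|_2$. If the points $\pi(0)$ were unbounded, concatenating suitable products would give an unbounded sequence of projections, contrary to [1]. □

**Theorem 5.3.** *Let $\varphi(t)=1/t$. There are positive constants $\epsilon_1,\Lambda_1$ such that the following holds for $0<\epsilon\le\epsilon_1$ and $\Lambda\ge\Lambda_1$. Let $N$ be the worst-case number of sweeps until $\min\{\Delta(z),\Delta'(x)\}\le\epsilon$, over all instances of width at most $\Lambda$.*

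*(i) If $\iota=0$, then $\Lambda^2\lesssim N\lesssim\Lambda^2\ln(1/\epsilon)$.*

*(ii) If $\iota=2$, then $\Lambda^{4/3}\lesssim N\lesssim\Lambda^{4/3}\ln(1/\epsilon)$.*

*(iii) If $\iota\ge3$, then $N\lesssim\Lambda\ln\Lambda\,\ln(1/\epsilon)$.*

*(iv) If a subspace contains a missing vector, the worst case of its method run alone satisfies the bounds in (i).*

*All lower bounds also hold for the number of steps when the rows are used in any order.*

*Proof.* **Upper bounds.** Let $w\in L$ and $u\in L^\perp$ be elementary vectors maximizing $G$. By Lemma 5.1 it suffices to estimate $G(w)$ and $G(u)$. Both are at most $\Lambda^2$, which settles (i) and (iv).

If $\sigma=\eta$ for one of the two vectors, its value of $G$ is at most $\Lambda$. Otherwise both are missing and $\iota\le2$, by Lemma 3.2. This settles (iii).

In the remaining case of (ii), the supports of $w$ and $u$ meet. Since $w\cdot u=0$, there is an index $i$ with $w_iu_i<0$. By symmetry assume $u_i<0$. Then $\eta(w)\ge s_i$ and $\eta(u)\ge\lambda(u)\ge1/s_i$. Consequently
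$$G(w)\le R_x^2R_z/s_i,\qquad G(u)\le R_z^2s_i^2,\qquad G(w)^2G(u)\le\Lambda^4 .$$
The smaller of the two values is at most $\Lambda^{4/3}$.

**Lower bounds in (i) and (iv).** The point $\hat z=z^*+\tau w/\eta(w)$ satisfies $|x_j^*\hat z_j-1|\le\tau$. Fix $\tau>0$, depending only on $n$, so small that this forces $z^*/2\le z\le2z^*$ on $Z_0$. Then $\hat z$ is close and $\Delta(\hat z)\asymp1$. Thus Lemma 4.1 applies to the target $\Delta(z)\le\epsilon_1$ if $\epsilon_1$ is small. The same holds on the dual side.

For (i), use the instance from the proof of Theorem 4.2 with this $\tau$. Its width is $O(\sqrt\kappa)$, and both methods need $\gtrsim\kappa$ steps. For (iv), take a missing $w$, put $x_j^*=\sqrt\kappa$ on its zero set and $x_j^*=1$ elsewhere, and start from $\hat z=z^*+\tau w$ and $\hat x=x^*$. In both cases choose $\kappa$ to be a small constant multiple of $\Lambda^2$.

**Lower bound in (ii).** Take a missing pair $w,u$ attaining $\iota$, and the partition $U,I,V$ of Lemma 3.1. Since $|I|=2$ and $w\cdot u=0$, one of the two vectors has equal signs on $I$. By symmetry and a change of sign, assume $w>0$ on $I$. For large $r$ define
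$$x_j^*=\frac1{z_j^*}=\begin{cases}r^3&j\in U,\\ r^2&j\in I,\\ 1&j\in V,\end{cases}\qquad \hat x=x^*+\tau r^2u,\qquad \hat z=z^*+\tfrac12w.$$

We first bound the width. We have $\Delta(\hat z)\lesssim r^2$. As $h(t)\ge t/2-1$, every $z\in Z_0$ has $z_j\lesssim1$ on $U\cup I$. No nonzero vector of $L$ vanishes on $U\cup I$, so $\|z-z^*\|\lesssim1$. Moreover $x^*/2\le x\le2x^*$ on $X_0$, and $\|\psi(\hat z)\|\le r^3$. Hence $R_z\lesssim1$ and $R_x\lesssim r^3$. It therefore suffices to show that both methods need $\gtrsim r^4$ steps.

The dual scales equal $1$ on $V$, and $\eta(u)=r^{-2}$. So the dual method needs $\gtrsim r^4$ steps by Lemma 4.1.

For the primal method put $\gamma=\frac14\min_{j\in I}w_j$ and $Q=\{z>0:\|z-\hat z\|\le\gamma\}$. On $Q$ we have $z_j\ge\gamma$ for $j\notin U$. For large $r$ it follows that
$$|g_j|\le r^2\quad(j\notin U),\qquad \Delta(z)>1\qquad\text{for all }z\in Q.\tag{4}$$
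Thus any sequence $z^0=\hat z,z^1,\dots$ of primal iterates that reaches the target must leave $Q$. Let $z^k$ be its first point outside $Q$.

We show that the coordinates in $U$ remain of order $r^{-3}$ up to that time. Put $p^l=(r^3z_j^l-1)_{j\in U}$, so that $p^0=0$ and
$$g_j^l=r^3\,\frac{p_j^l}{1+p_j^l}\qquad(j\in U).\tag{5}$$
In a step with row $a$, the numbers $a_j(g_j^+-g_j)$ have a common sign and add up to $-a\cdot g$. Coordinates with $a_j=0$ do not change. Hence $\|g^+\|\lesssim\|g\|$. Together with (4) and (5), this gives, for $1\le l\le k$,
$$\|p^{l-1}\|\le r^{-1/2}\ \Longrightarrow\ \|g^l\|\lesssim r^{5/2}\ \Longrightarrow\ \|p^l\|\lesssim r^{-1/2}.\tag{6}$$

We claim that $\|p^l\|\le r^{-1/2}$ for all $l<k$. Suppose that this holds before index $l$, where $1\le l<k$. By (5) and (6), $g_j^l=r^3\bigl(p_j^l+O(1/r)\bigr)$ on $U$. Let $a$ be the row used in step $l$. Its restriction $a_U$ to $U$ is nonzero, because $w$ is missing. From $a\cdot g^l=0$ and (4) we get
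$$p^l-p^{l-1}\in\mathbb Ra_U,\qquad |a_U\cdot p^l|\lesssim1/r .$$
The same holds, with the same constant, for all earlier steps. Lemma 5.2 gives $\|p^l\|\lesssim1/r$, which proves the claim for large $r$.

By the claim and (6), $z_j^l\asymp r^{-3}$ for $j\in U$ and $l\le k$. By (1), step $l$, with multiplier $t_l$, lowers the gap by $\gtrsim r^6t_l^2$. Therefore $\sum_{l\le k}t_l^2\lesssim r^{-6}\Delta(\hat z)\lesssim r^{-4}$, and
$$\gamma<\|z^k-\hat z\|\lesssim\sum_{l\le k}|t_l|\lesssim\frac{\sqrt k}{r^2}.$$
Hence $k\gtrsim r^4$. □

The last instance has condition number $\kappa=r^6$, and both methods need $\gtrsim\kappa^{2/3}$ steps on it. So the closeness assumption cannot be removed from the square root bound of Theorem 4.2.

**Remark 5.1.** An accurate side can be recognized without knowing the solution. Put $E(z)=\|z\|\,\|A(\psi(z)-\hat x)\|$. By Lemma 3.3(i),
$$|z_j/z_j^*-1|=z_j|g_j|\lesssim E(z).$$
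Conversely, an iterate with $\Delta(z)\le1$ has $E(z)\lesssim\Lambda\sqrt{\Delta(z)}$. Stopping when $E$ or its dual version falls below a fixed tolerance therefore costs at most a further factor $O(\ln\Lambda)$ in the upper bounds.

## 6 Examples

### 6.1 Matrices in general position

The matrix $A$ is in *general position* if any $m$ of its columns are independent.

**Corollary 6.1.** *Let $A$ be in general position and $2\le m\le n-2$. If $A$ has $p$ rows, $B$ has $q$ rows, and*
$$\frac p{\binom n{m-1}}+\frac q{\binom n{m+1}}\le1,\tag{7}$$
*then $\iota=2$. In particular, this holds whenever the rows of $A$ and $B$ are bases.*

*Proof.* The zero sets of the elementary vectors of $L$ are exactly the $(m-1)$-sets. The supports of those of $L^\perp$ are exactly the $(m+1)$-sets. Every overlap therefore has size at least $2$, with equality when the first set is contained in the second.

If $\iota>2$, the elementary rows give a vertex cover of the bipartite inclusion graph between these two levels. This graph is connected, and vertices on the same side have the same degree. By (7), every edge is covered exactly once. Connectivity then forces the cover to be one whole side, contradicting (7) because $p,q>0$.

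For bases, $p+q=n$ and both binomial coefficients are at least $n$. □

Thus no choice of bases, orthogonal or not, improves the exponent $4/3$. For $n=2m$, improving it takes more than $\binom{2m}{m-1}$ rows in total. This is essentially sufficient, since taking all cocircuit vectors as the rows of $A$ gives $\iota=\infty$.

**Example 6.1.** The test matrix of [11] is
$$A=\begin{bmatrix}2&3&5&-1\\4&2&6&-3\end{bmatrix}.$$
Its $2\times2$ minors are $-8,-8,-2,8,-7,-9$. Hence $\iota=2$ for every basis $B$ of its null space.

### 6.2 Transportation constraints

**Corollary 6.2.** *Let $L$ be spanned by the row and column sum constraints of a $d\times d$ transportation problem, and fix $1<c<4$. If $d$ is large enough in terms of $c$, and $A$ and $B$ have at most $c^d$ rows each, then $\iota=0$.*

*Proof.* The elementary vectors of $L$ and $L^\perp$ correspond to the minimal cuts and the cycles of $K_{d,d}$. Choose $\beta>0$ with $4^{1-\beta}>c$, and fix a subgraph $K_{t,t}$ with $t=\lceil\beta d\rceil$. It has $t!(t-1)!/2>c^d$ Hamiltonian cycles, so one of them is missing.

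Every vertex set that avoids this subgraph and meets both vertex classes defines a minimal cut. There are $(2^{d-t}-1)^2>c^d$ such cuts, so one of them is missing. It shares no edge with the missing cycle. □

The constant $4$ is best possible, because there are fewer than $4^d$ cuts altogether.

## 7 Conclusions, further research

For fixed matrices, running the two row action methods together and accepting the faster one beats the worst-case order $\kappa$ locally, or $\Lambda^2$ globally for the Itakura–Saito divergence, exactly when every missing circuit meets every missing cocircuit. For bases in general position with $2\le m\le n-2$, the resulting orders are exactly $\sqrt\kappa$ and $\Lambda^{4/3}$.

We have not determined the exact global order when $\iota\ge3$, the global exponents of other curves, or the dependence of the constants on the matrices. It would also be useful to know whether the width can be replaced by a bound on the starting points alone.
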